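# Matching White-Box Prompt Tuning with Forward Passes: The Dimension Is Paid Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods can tune a soft prompt through an inference API, and their success is usually attributed to the low effective dimension of the loss. Existing guarantees concern stationary points or losses without spurious minima. They do not say whether black-box tuning ends as well as white-box tuning. This paper addresses that question for arbitrary smooth nonconvex losses. We prove that unmodified zeroth-order gradient descent coincides, at regularly spaced checkpoints, with a run of ordinary gradient descent whose gradients carry small errors. With ambient dimension $d$ and effective dimension $D$, any outcome of $K$ gradient steps that survives relative errors of block-averaged size $\delta$ can therefore be reached with $\tilde O((KD+d)/\delta^2)$ loss evaluations. We also prove that every black-box algorithm needs $\Omega(\min\{Kd,(KD+d)/\delta^2\})$ evaluations, which determines the complexity up to one logarithm. For stable outcomes, the ambient dimension is an additive cost. For unstable outcomes, the classical factor $d$ returns even when $D$ is logarithmic.

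## 1 Introduction

When a language model is offered only as a service, prompts have to be tuned from loss values alone (Sun et al., 2022). Classical theory charges a factor $d$, the dimension of the prompt, for the missing gradients (Nesterov and Spokoiny, 2017). Zhan et al. (2024) argue that the right factor is the effective dimension $D_e$, the largest trace of the Hessian divided by the smoothness constant. In their experiment $d=38{,}400$ and $D_e\approx131$, and 200 random directions per step nearly reproduce the loss curve of gradient descent.

Their convergence theorem assumes the PL inequality, under which every stationary point is optimal. Later work gives dimension-free rates for reaching some stationary point of a nonconvex loss (Akiyama, 2026; Peng et al., 2026). Neither type of result says which basin is reached when there are several. A user of the API wants to know how many calls it takes to obtain a prompt as good as the one that backpropagation would find.

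A direct comparison of the two trajectories does not answer this. With $n$ directions, the error of the gradient estimate is about $\sqrt{d/n}$ times as long as the gradient itself. Nonconvexity can then amplify this error exponentially in the number of steps.

We instead construct a new gradient trajectory after the zeroth-order run has ended. It meets that run at every checkpoint, and its errors are far smaller than those of the estimator. Our contributions are as follows:

- **A Transfer Theorem**: With about $D$ directions per step and checkpoints about $d/D$ steps apart, zeroth-order gradient descent lies on a slightly perturbed gradient run (Theorem 3.1). No convexity, PL inequality or fixed low-dimensional subspace is assumed. No exponential factor appears.
- **A Matching Lower Bound**: The cost of matching $K$ gradient steps at tolerance $\delta$ is $\tilde\Theta(\min\{Kd,(KD+d)/\delta^2\})$. The lower bound covers all randomized algorithms with exact loss values (Theorem 3.3).
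- **A Limit of Effective Dimension**: Matching exact gradient descent can require $\Omega(Kd)$ evaluations even when $D=O(\log(Kd))$ (Corollary 3.4).

## 2 Problem Formulation

Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change from line to line.

### 2.1 Prompt Tuning and Effective Dimension

A soft prompt is a vector $x\in\mathbb R^d$. Its loss $f$ is twice continuously differentiable, and $\|\nabla^2f(x)\|_{\rm op}\le L$ everywhere. One API call returns one exact value of $f$.

**Definition 2.1** (Effective Dimension). The loss has effective dimension at most $D$ if
$$\sum_i\max\{\lambda_i(\nabla^2f(x)),0\}\le DL\qquad\text{for all }x.$$

For convex losses this is the quantity $D_e$ of Zhan et al. (2024). In general the condition is weaker than a trace-norm bound, because it allows any number of negative eigenvalues. The curved directions may vary with $x$. Section 4.1 treats the signed trace.

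### 2.2 Zeroth-Order Optimization Methods

**Definition 2.2** (ZO-GD). Starting from $x_0=0$, set
$$x_{t+1}=x_t-\gamma\hat g_t,\qquad \hat g_t=\frac1n\sum_{i=1}^n\langle\nabla f(x_t),z_{t,i}\rangle z_{t,i},$$
where the $z_{t,i}\sim\mathcal N(0,I_d)$ are independent.

This is the usual $n$-point estimator in the limit of vanishing perturbation scale $\rho$. Our query bounds use actual finite differences, at two calls per direction.

### 2.3 The White-Box Benchmark

A gradient run with errors $e_t$ is a sequence
$$y_0=x_0,\qquad y_{t+1}=y_t-\gamma(\nabla f(y_t)+e_t).\tag{1}$$
Divide the steps $0,\dots,K-1$ into consecutive *blocks* of length $\ell$, the last of which may be shorter. The *checkpoints* are the times $0,\ell,2\ell,\dots$ and $K$.

Let $\mathcal F$ be the class of losses with effective dimension at most $D$ and $|\nabla f|\le G$ everywhere.

**Definition 2.3** (Benchmark). For $f\in\mathcal F$, the run (1) is *$(\delta,\ell)$-perturbed* if every block $I$ satisfies
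$$\frac1\ell\sum_{t\in I}|e_t|^2\le\delta^2G^2.$$
The benchmark $V_{\delta,\ell}(f)$ is the supremum of $f(y_K)$ over all such runs.

Thus $V_{\delta,\ell}(f)$ is the loss that white-box tuning attains on this particular $f$ despite errors of relative size $\delta$. As $\delta\to0$, it tends to the loss of exact gradient descent.

**Definition 2.4** (Matching Complexity). $Q^*$ is the least $Q$ for which some randomized algorithm makes at most $Q$ calls and, for every $f\in\mathcal F$, returns $\hat x$ with $f(\hat x)\le V_{\delta,\ell}(f)$ with probability at least $2/3$.

## 3 Results

### 3.1 Zeroth-Order Runs Are Perturbed Gradient Runs

**Theorem 3.1** (Transfer). *Let $f$ have effective dimension at most $D$. Let $0<\gamma\le1/(2L)$, $0<\delta\le1$ and $1\le\ell\le K$. Run ZO-GD with*
$$n\ge\frac{C}{\delta^2}\Big(\gamma LD+\log(2Kd)+\frac d\ell\log\frac{2\ell}\delta\Big).\tag{2}$$
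*With probability at least $1-e^{-cn\delta^2}$, there is a run (1) such that $y_t=x_t$ at every checkpoint and*
$$\frac1\ell\sum_{t\in I}|e_t|^2\le\delta^2\max_{t\in I}|\nabla f(x_t)|^2\qquad\text{for every block }I.$$

The proof is in Appendix A.1. It needs no global bound on the gradient. Because the two runs end at the same prompt, the conclusion covers more than the training loss.

**Corollary 3.2** (Transfer of Outcomes). *In the setting of Theorem 3.1, let $f\in\mathcal F$. If every $(\delta,\ell)$-perturbed run ends in a set $S$, then ZO-GD ends in $S$ with probability at least $1-e^{-cn\delta^2}$.*

For example, $S$ may be one basin of the loss, or the set of prompts with a given test accuracy.

### 3.2 Query Complexity Determined by Effective Dimension

The ratio $d/\ell$ in (2) falls to $D$ at $\ell=d/D$. We therefore put
$$\ell_*=\min\{K,\lceil d/D\rceil\}.$$

**Theorem 3.3** (Matching Complexity). *Let $\gamma=1/(2L)$, $\ell=\ell_*$, $K\ge C$, $C\log(Kd)\le D\le d$ and $0<\delta\le c$. Then*
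$$c\min\Big\{Kd,\frac{KD+d}{\delta^2}\Big\}\le Q^*\le C\min\Big\{Kd,\frac{KD+d}{\delta^2}\log d\Big\}.$$
*The upper bound holds for every $\ell\ge\ell_*$. The lower bound holds for every $\ell\le\ell_*$, even if the algorithm may exceed the benchmark by $c\gamma G^2K$.*

The proof is in Appendix A.2. On the hard instances, $c\gamma G^2K$ is a constant fraction of $f(0)-\inf f$. When $K\ge Cd/D$, these instances also satisfy the stronger bound $\sum_i|\lambda_i(\nabla^2f)|\le DL$.

Exact gradient descent is a perturbed run for every $\delta$. Taking $\delta$ small gives the following.

**Corollary 3.4** (Unstable Outcomes). *Let $\gamma=1/(2L)$, $K\ge C$ and $D=C\log(Kd)\le d$. An algorithm that comes within $c\gamma G^2K$ of the loss of $K$ exact gradient steps, with probability $2/3$ on every $f\in\mathcal F$, needs $cKd$ calls.*

For this task, estimating every partial derivative at every step is optimal up to a constant.

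## 4 Discussion

### 4.1 Effective Dimension as Volume Contraction

Apart from smoothness, Theorem 3.1 uses curvature only through
$$\Lambda=\sup_x\big[-\log\det(I-\gamma\nabla^2f(x))\big]\le2\gamma LD.$$
One gradient step shrinks volumes by a factor of at most $e^\Lambda$.

The proof follows the $L^2$ norm of the density of $x_t$, weighted by the least error needed to reach each point. Gaussian noise cannot increase this norm, whatever the dimension. A gradient step increases it by a factor of at most $e^{\Lambda/2}$. A factor exponential in $d$ is lost only at the two ends of a block, which explains why $d$ is additive.

The inequality $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$ also gives $\Lambda\le\gamma LD_e+\gamma^2L^2d$, where $D_e=\sup_x\operatorname{tr}\nabla^2f(x)/L$. Hence, if $\gamma\le1/(2L\sqrt d)$, Theorem 3.1 holds with $D$ replaced by $\max\{D_e,0\}$.

### 4.2 Necessity of the Effective Dimension

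Longer blocks reduce the term $d/\ell$ in (2). They cannot remove the term $D$.

**Proposition 4.1.** *Let $\gamma=1/(2L)$, $\delta\le c$, $D\le d$ and $C\log(2K)\le n\le cD$. There is an $f\in\mathcal F$ such that $V_{\delta,\ell}(f)\le f(0)-c\gamma G^2K$ for every $\ell\le K$, while ZO-GD has $f(x_K)\ge f(0)$ with probability at least $2/3$.*

The proof is in Appendix A.3.

For the values reported by Zhan et al. (2024), $d/D_e$ is about 300, well below their default of 2000 training steps. This suggests that their setting is one in which $KD$ dominates $d$. The comparison is only indicative, since they estimate a signed trace along a single trajectory.

## 5 Related Work

Several analyses replace $d$ by a spectral quantity. Yue et al. (2023) treat quadratics and losses with Lipschitz Hessians. Malladi et al. (2023) bound the Hessian locally by one matrix of low effective rank. Zhan et al. (2024) propose a pointwise trace. Akiyama (2026) proves stationarity and PL rates under a pointwise trace-norm bound, and Peng et al. (2026) give upper and lower bounds for stationarity under a trace budget. Xia and Yuan (2026) prove lower bounds for stationarity in terms of the ambient dimension. These results do not compare the outcome with that of gradient descent on a landscape with many basins. Theorem 3.3 shows that this comparison has a different complexity.

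Closest in aim, Farzin et al. (2026) compare zeroth- and first-order dynamics through input-to-state stability. Theorem 3.1 assumes no stability. It replaces the estimator's errors by different ones, smaller by a factor of about $\sqrt{D/d}$ when $\ell\approx d/D$. Orvieto and Lucchi (2019) use shadowing under hyperbolicity assumptions to relate gradient methods to their continuous limits. Gradient runs with errors are a standard model (Schmidt et al., 2011).

Our proofs use several existing ideas. The least error needed to reach a point is a discrete form of the action of Freidlin and Wentzell (2012). Reproducing the marginals of a diffusion by a deterministic drift is the idea behind the probability flow of Song et al. (2021). Lemma A.1 is the integrated maximum principle for the heat equation (Aronson, 1967; Grigor'yan, 1994). The lower bound hides information sequentially, as in Nemirovski and Yudin (1983) and Carmon et al. (2020). A clock coordinate that activates one direction at a time also appears in an example of Akiyama (2026).

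## 6 Conclusion

Low effective dimension allows forward passes to reproduce the stable outcomes of gradient descent on any smooth landscape. At constant tolerance the cost is $\tilde\Theta(KD+d)$, and the standard estimator attains it. As the tolerance shrinks, the cost grows like $\delta^{-2}$ until it reaches $Kd$.

## Limitations

Errors are averaged over blocks. We do not know whether the upper bound holds when every single error must be at most $\delta G$. Our two bounds differ by a factor $\log d$. For $K\ll d/D$, the hard instances have many negative eigenvalues, so a trace-norm bound might allow a lower cost in that range. We assume exact loss values and a very small finite-difference scale. Mini-batches, momentum and clipping are not analyzed.

## A Appendix

We use the following standard facts (see Laurent and Massart, 2000; Vershynin, 2018).

- $\Pr(\chi_k^2>2k+3u)\le e^{-u}$, and $\Pr(|\chi^2_k/k-1|>\eta)\le2e^{-k\eta^2/8}$ for $0<\eta\le1$.
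- For $k\ge2$, the density of $\chi_k^2/k$ is at most $C\sqrt k$.
- A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It deviates from its mean by more than $u$ with probability at most $2e^{-u^2/2}$.
- A standard Gaussian $p\times q$ matrix has expected operator norm at most $\sqrt p+\sqrt q$.
- A uniform unit vector in $\mathbb R^m$ has inner product above $1/2$ with a fixed unit vector with probability at most $e^{-m/8}$.

### A.1 Proof of Theorem 3.1

Put $\eta=\delta/8$ and $T(x)=x-\gamma\nabla f(x)$. Since $\gamma L\le1/2$, the map $T$ is a bi-Lipschitz $C^1$ diffeomorphism, and
$$\det\nabla T\ge e^{-2\gamma LD}.\tag{3}$$
Let $\varphi_s$ be the density of $\mathcal N(0,sI_d)$, and define
$$\mathsf Q_s\phi(x)=\inf_y\{\phi(y)+|x-y|^2/s\}.$$

**Lemma A.1** (Gaussian Step). *If $\phi$ is bounded and Lipschitz, $p\in L^2(\mathbb R^d)$ and $0<\sigma\le s$, then*
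$$\int(p*\varphi_\sigma)^2e^{\mathsf Q_s\phi}\le\int p^2e^{\phi}.$$

*Proof:* Since $\mathsf Q_s\phi\le\mathsf Q_\sigma\phi$, we may take $s=\sigma$. Let $p_u=p*\varphi_u$ and $\phi_u=\mathsf Q_u\phi$. By the Hopf–Lax formula (Evans, 2010, §3.3), $\phi_u(x)$ is bounded and Lipschitz in $(u,x)$. It has initial value $\phi$ and satisfies $\partial_u\phi_u=-\frac14|\nabla\phi_u|^2$ almost everywhere.

For $u>0$ we have $p_u\in H^2$ and $\partial_up_u=\frac12\Delta p_u$. So $\int p_u^2e^{\phi_u}$ is locally Lipschitz in $u>0$ and continuous at $0$. Integration by parts gives, for almost every $u$,
$$\frac{d}{du}\int p_u^2e^{\phi_u}=-\int\Big|\nabla p_u+\tfrac12p_u\nabla\phi_u\Big|^2e^{\phi_u}\le0.\qquad\blacksquare$$

Consider a step from $x$ with $g=\nabla f(x)\ne0$. Splitting each direction into its components along and across $g$ gives
$$\hat g=ag+|g|\sqrt{a/n}\,\zeta,\tag{4}$$
where $a\sim\chi_n^2/n$ and $\zeta$ is an independent standard Gaussian vector in $g^\perp$. Call the step *regular* if $|a-1|\le\eta$ and $|\zeta|^2\le2d+3n\eta^2$. Steps with $g=0$ are also called regular. A step is irregular with probability at most $3e^{-n\eta^2/8}$.

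**Lemma A.2** (Estimator Step). *A regular step satisfies*
$$|\hat g-g|^2\le9\max\{d/n,\eta^2\}|g|^2.\tag{5}$$
*If $g\neq0$, the law of the next iterate, restricted to regular steps, has density at $x'$ at most*
$$Ce^{n\eta^2}\varphi_\sigma(x'-T(x))$$
*for some $\sigma=\sigma(x,x')$ between $\gamma^2|g|^2/(2n)$ and $2\gamma^2|g|^2/n$.*

*Proof:* By (4), $|\hat g-g|^2=|g|^2((a-1)^2+a|\zeta|^2/n)$, which gives (5).

The component of $x'-T(x)$ along $g$ is $-\gamma|g|(a-1)$, so $x'$ determines $a$. Given $a$, the other components are Gaussian with variance $\sigma=\gamma^2|g|^2a/n$. If $q_n$ denotes the density of $a$, the density of $x'$ is therefore
$$q_n(a)\sqrt{2\pi a/n}\;e^{n(a-1)^2/(2a)}\,\varphi_\sigma(x'-T(x)).$$
Now use $q_n\le C\sqrt n$ and $|a-1|\le\eta\le1/8$. $\blacksquare$

For the next lemma, $G>0$ is an arbitrary number, and we set
$$G_{\min}=G(3\sqrt d)^{-\ell}\ell^{-1/2}.$$
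A run is *alive at time $t$* if its first $t$ steps are regular and start at points with $G_{\min}\le|\nabla f|\le G$. Let $E_t(x)$ be the infimum of $\sum_{i<t}|e_i|^2$ over runs (1) with $y_t=x$.

**Lemma A.3** (Least Error). *Assume (2) and $n\eta^2\le d$. Start ZO-GD at any $x_0$ with $|\nabla f(x_0)|\ge G/\sqrt\ell$. For $1\le t\le\ell$,*
$$\Pr\big(\text{alive at }t,\ E_t(x_t)\ge8\eta^2\ell G^2\big)\le e^{-n\eta^2\ell/2}.$$

*Proof:* Set
$$s=\frac{2\gamma^2G^2}n,\qquad B=4n\eta^2\ell,\qquad\phi_t=\min\{\gamma^2E_t/s,\,B\}.$$
The event in question is that the run is alive and $\phi_t(x_t)=B$. Optimizing over the last step gives $\phi_{t+1}=\mathsf Q_s(\phi_t\circ T^{-1})$. The function $\phi_1$ is bounded and Lipschitz, so every $\phi_t$ is.

Let $p_t$ be the density of $x_t$ restricted to runs alive at time $t$, and let $J_t=(\int p_t^2e^{\phi_t})^{1/2}$.

*First step.* By (5), $\phi_1\le9d/2$ on the support of $p_1$. Lemma A.2 applies with $\sigma\ge s/(4\ell)$. Since $\int p_1\le1$,
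$$J_1\le\big(e^{9d/2}\sup p_1\big)^{1/2}\le e^{n\eta^2}(C\ell/s)^{d/4}.\tag{6}$$

*Later steps.* The variances in Lemma A.2 lie in $[sG_{\min}^2/(4G^2),s]$. Let $\Sigma$ consist of the numbers $s(1+1/d)^{-j}$, $j\geq0$, in this interval. Then $\log|\Sigma|\le C\log(2d\ell)$.

If $\sigma\le\sigma'\le(1+1/d)\sigma$, then $\varphi_\sigma\le\sqrt e\,\varphi_{\sigma'}$ pointwise. Hence
$$p_{t+1}\le Ce^{n\eta^2}\sum_{\sigma\in\Sigma}\tilde p_t*\varphi_\sigma,$$
where $\tilde p_t$ is the push-forward of $p_t$ by $T$. A change of variables and (3) give
$$\int\tilde p_t^{\,2}e^{\phi_t\circ T^{-1}}=\int\frac{p_t^2e^{\phi_t}}{\det\nabla T}\le e^{2\gamma LD}J_t^2.$$
By Lemma A.1 and the triangle inequality,
$$J_{t+1}\le C|\Sigma|\,e^{n\eta^2+\gamma LD}J_t.\tag{7}$$

*From norm to probability.* By (5) and $n\eta^2\le d$, each step of a live run has length at most $4\gamma G\sqrt{d/n}/\eta$. A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$. So the support of $p_t$ has volume at most $(C\ell^2s/\eta^2)^{d/2}$. By Cauchy–Schwarz, (6) and (7),
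$$\begin{aligned}\int_{\{\phi_t=B\}}p_t&\le(C\ell^2s/\eta^2)^{d/4}e^{-B/2}J_t\\&\le\exp\Big(-n\eta^2\ell+\ell\gamma LD+C\ell\log(2d\ell)+Cd\log\frac{2\ell}\delta\Big).\end{aligned}$$
By (2), the three positive terms in the exponent sum to at most $n\eta^2\ell/2$. $\blacksquare$

**Proof of Theorem 3.1.** All $K$ steps are regular except with probability $3Ke^{-n\eta^2/8}$. If $n\eta^2>d$, then (5) shows that $y_t=x_t$ already works. Assume therefore that $n\eta^2\le d$. By (5) and smoothness, a regular step multiplies the gradient norm by at most $3\sqrt d$.

Fix a block $I$ and condition on its initial point, whose gradient is $g$. If $g=0$, the run stays there and there is nothing to prove. Otherwise consider the candidates
$$G=2^j|g|,\qquad0\le j\le\lceil\ell\log_2(3\sqrt d)\rceil.$$
For each candidate, let $t_1$ be the first time in $I$ at which the gradient norm is at least $G/\sqrt\ell$. By the strong Markov property, Lemma A.3 applies from time $t_1$.

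Take a union bound over blocks, candidates and end times. By (2), with probability at least $1-e^{-cn\delta^2}$, all steps are regular and none of the events in Lemma A.3 occurs.

On this event, put $G_I=\max_{t\in I}|\nabla f(x_t)|$ and choose a candidate $G\in[G_I,2G_I]$. Let $t_2$ be the first time after $t_1$ with gradient norm below $G_{\min}$, or the closing checkpoint if that comes first. We build the run $y$ in two parts.

- The zeroth-order run is alive from $t_1$ to $t_2$. So a run (1) joins $x_{t_1}$ to $x_{t_2}$ in $t_2-t_1$ steps with total squared error below $8\eta^2\ell G^2$. If $t_1$ does not exist, this part is empty.
- At all other steps of $I$, the gradient norm is at most $G/\sqrt\ell$. After $t_2$ this follows from the choice of $G_{\min}$. There we copy the zeroth-order run. By (5), the total squared error is at most $9dG^2/n$.

The resulting run joins the two checkpoints, and
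$$\sum_{t\in I}|e_t|^2\le\frac{\delta^2\ell G^2}8+\frac{9dG^2}n\le\frac{\delta^2\ell G^2}4\le\delta^2\ell G_I^2.$$
Concatenating the blocks completes the proof. $\blacksquare$

### A.2 Proof of Theorem 3.3

**Upper bound.** Coordinate differences at a small enough scale produce a perturbed run with $K(d+1)$ calls. This suffices if $\delta^{-2}>d$.

Otherwise apply Theorem 3.1 with $\delta/2$. For $\ell\ge\ell_*$ we can take $n$ with $2nK\le C\delta^{-2}(KD+d)\log d$ and failure probability at most $1/10$.

It remains to pass to central differences of scale $\rho$. Choose $Z$ so that all $nK$ directions have norm at most $Z$ with probability $9/10$. On that event, each step of Definition 2.2 is $(1+Z^2)$-Lipschitz in $x_t$. Central differences change the estimate by at most $L\rho Z^3$. The two endpoints therefore differ by at most $\gamma L\rho Z^3K(1+Z^2)^K$. For small $\rho$, chosen independently of $f$, this is below $\gamma\delta G/2$ and can be absorbed into $e_{K-1}$.

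**The hard instance.** In each stage of the construction, gradient descent adds up many hidden vectors. Their sum, together with the previous key, reveals a new key. The last key reveals a long descent.

By rescaling, take $L=1/2$, $G=2$ and $\gamma=1$. Let $\varepsilon$ be a small absolute constant. Within the lemmas below, $C$ and $O(\cdot)$ do not depend on $\varepsilon$. Assume $\delta\le\varepsilon^3$ and $K\ge20\varepsilon^{-3}$, and define
$$P=\min\{\varepsilon^{-3}\ell_*,K/20\},\qquad N=\lfloor K/(20P)\rfloor,$$
$$M=\lfloor\min\{\varepsilon^6\delta^{-2},\varepsilon^3P,\varepsilon d\}\rfloor,\qquad b=P/M,\qquad r=\varepsilon b\sqrt M.$$
Then $M,N\ge1$, $b\ge\varepsilon^{-3}$, $\varepsilon^{-2}\le r\le\varepsilon P$ and $\ell_*\le20P$.

Let $m=\lfloor D/8\rfloor$ and $d'=d-2m-1\ge d/2$. Write a point as
$$(\tau,v,w_0,w_1)\in\mathbb R\times\mathbb R^{d'}\times\mathbb R^m\times\mathbb R^m.$$
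We call $\tau$ the clock and read the index of $w_j$ modulo 2.

For $j\le N$ and $i\le M$, draw independently $u_{ji}\sim\mathcal N(0,I_{d'}/d')$ and keys $k_j$ uniform on the sphere of radius $r$ in $\mathbb R^m$. Put
$$k_0=0,\qquad v_j^*=\varepsilon b\sum_iu_{ji},\qquad a_j=3P(j-1).$$

Fix smooth functions with the following properties.

- $\omega\ge0$ is supported in $[1/4,3/4]$ and has integral 1.
- $\chi$ is nonincreasing, equals 1 on $[0,1/10]$, and equals 0 on $[1/5,\infty)$.
- $\Phi$ is nondecreasing, equals the identity on $[0,16]$, and is eventually constant.
- $\Psi$ is convex, equals 0 on $(-\infty,0]$, and has slope 1 on $[1,\infty)$.
- $\Theta$ is concave, equals the identity up to $K/2$, is constant beyond $K/2+10$, and has $|\Theta''|\le1/4$.

Let $H(v)=(5r^2/P)\Phi(|v|^2/r^2)$, so that $\nabla H(v)=10v/P$ for $|v|\le4r$. Stage $j$ has three terms:
$$\begin{aligned}F_j^{\rm reset}&=\mathbf 1_{j\ge2}\,\omega\Big(\frac{\tau-a_j}P\Big)H(v),\\F_j^{\rm sum}&=-\varepsilon b\sum_{i=1}^M\omega\Big(\frac{\tau-a_j-P}b-i+1\Big)\tanh\frac{\langle u_{ji},v\rangle}b,\\F_j^{\rm gate}&=\omega\Big(\frac{\tau-a_j-2P}P\Big)\chi\Big(\frac{|v-v_j^*|}r\Big)\chi\Big(\frac{|w_{j-1}-k_{j-1}|}r\Big)H(w_j-k_j).\end{aligned}$$
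The final descent is given by
$$F_{N+1}^{\rm gate}=\varepsilon[\Psi(\xi-R)-\Psi(\xi)],$$
$$\xi=\frac{\langle k_N,w_N\rangle}r-\frac12\sqrt{r^2+|w_N|^2},\qquad R=\Psi(\Theta(\tau)-a_{N+1}).$$
This term vanishes if $\xi\le0$ or $\tau\le a_{N+1}$. The loss $f$ is $-\Theta(\tau)$ plus all the terms above.

The stage terms are at least $-C\varepsilon b$, and they vanish for $\tau\ge a_{N+1}$, where $a_{N+1}\le3K/20$. Hence $f(0)=0$, $\inf f\ge-K$, and
$$\xi\le0\quad\Longrightarrow\quad f\ge-K/2-10.\tag{8}$$

Let $U_j$ have columns $u_{ji}$, and let $\Gamma_j$ be the strictly lower triangular part of $U_j^\top U_j$.

**Lemma A.4** (Admissibility). *With probability at least $9/10$, $\|U_j\|_{\rm op}\le2$ and $\|\Gamma_j\|_{\rm op}\le1$ for all $j$. On this event, $f\in\mathcal F$.*

*Proof:* Since $M\le2\varepsilon d'$, the bound on $U_j$ fails with probability at most $e^{-cd}$. For a fixed unit vector $\theta$, expose the columns in order. This gives
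$$(\Gamma_j\theta)_i=\Big|\sum_{i'<i}\theta_{i'}u_{ji'}\Big|\frac{\zeta_i}{\sqrt{d'}}$$
with independent standard normals $\zeta_i$. When $\|U_j\|_{\rm op}\le2$, it follows that $|\Gamma_j\theta|^2\le4|\zeta|^2/d'$. This exceeds $1/4$ with probability at most $e^{-d'/100}$. A union bound over $j$ and over a $1/2$-net of size $5^M$ proves the first claim.

The bumps in $\tau$ have disjoint supports. Every term other than $-\Theta$ has gradient norm and Hessian operator norm $O(\varepsilon)$. So $|\nabla f|\le2$ and $\|\nabla^2f\|_{\rm op}\le1/2$.

The Hessians of a sum term and of the final term have rank at most 2 and $m+1$, respectively. For $j\le N$, the term $F_j^{\rm gate}$ is nonincreasing in $|v-v_j^*|$. Thus the $v$-directions orthogonal to $v-v_j^*$ are eigenvectors of its Hessian with a nonpositive eigenvalue, and at most $2m+2$ eigenvalues are positive.

The reset terms have Hessian norm at most $C/P$. They occur only if $N\ge2$, in which case $P=\varepsilon^{-3}\ell_*\ge\varepsilon^{-3}d/D$. The sum of positive eigenvalues is subadditive, so for $f$ it is at most
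$$1/4+C\varepsilon m+C\varepsilon^3D\le D/2=DL.\qquad\blacksquare$$

The stage gates also have Hessian norm at most $C/P$. If $K\ge20\varepsilon^{-3}\lceil d/D\rceil$, the same estimate therefore bounds the trace norm, as claimed after Theorem 3.3.

**Lemma A.5** (Perturbed Runs Succeed). *On the event of Lemma A.4, every $(\delta,\ell)$-perturbed run with $\ell\le\ell_*$ satisfies*
$$f(y_K)\le-K/2-\varepsilon^2K/64.$$

*Proof:* Over any $h$ consecutive steps, $\sum|e_t|^2\le4\delta^2(h+40P)$. Since $\delta\le\varepsilon^3/\sqrt M$ and $P=Mb$, Cauchy–Schwarz gives
$$\sum|e_t|\le C\varepsilon^3(h+b),\qquad\text{and}\qquad\sum|e_t|\le C\varepsilon^2r\ \text{ if }h\le4P.\tag{9}$$

*The clock.* Apart from errors, the clock advances by $1+O(\varepsilon)$ per step below $K/2$, and by a nonnegative amount above $K/2$. By (9), until it first exceeds $K/2$,
$$\tau_{t+h}-\tau_t=h+O(\varepsilon(h+b)).$$
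Once it has passed a level $a\le K/2$, it never falls below $a-C\varepsilon^3b$. To see this, apply (9) from the last time it was at least $a$.

The supports of the bumps are at least $b/2$ apart, so they are crossed in order and never revisited. For a bump of width $h\in\{b,P\}$ starting at $a$, comparison with a Riemann sum gives
$$\sum_t\omega\big((\tau_t-a)/h\big)=h(1+O(\varepsilon)).\tag{10}$$
Stage $j$ ends when the clock first reaches $a_{j+1}$. It lasts at most $4P$ steps, so its errors total at most $C\varepsilon^2r$.

*The stages.* We show by induction that, at the end of stage $j$,
$$|v-v_j^*|\le r/20,\qquad|w_j-k_j|\le r/50,\qquad|w_{j-1}-k_{j-1}|\le r/20.\tag{11}$$
This holds for $j=0$ with $v_0^*=0$ and $k_{-1}=0$.

At the start of stage $j$ we have $|v|\le3r$. By (10), the reset term contracts $v$ by a factor $\prod_t(1-10\omega/P)\le e^{-9}$. So $v$ enters the sum phase at a point $v^{\rm in}$ with $|v^{\rm in}|\le r/100$. For $j=1$ this holds because $v$ starts at zero.

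Drop the index $j$. The $i$-th bump of the sum phase moves $v$ by $\varepsilon b\theta_iu_i$, where $0\le\theta_i\le2$ by (10). Let $s_i$ be the largest value of $|\langle u_i,v_t\rangle|/b$ while this bump is active. Since $1-|s|\le\tanh's\le1$, (10) gives
$$|\theta_i-1|\le C\varepsilon+2s_i.$$
Expanding $v_t$, with $e_t^v$ denoting the $v$-component of $e_t$, we obtain
$$bs_i\le|\langle u_i,v^{\rm in}\rangle|+\varepsilon b|(\Gamma\theta)_i|+8\varepsilon b+\sum_t|\langle u_i,e_t^v\rangle|,$$
where the sum runs over the stage. Take Euclidean norms over $i$ and use Lemma A.4 and (9). This gives $b|s|\le Cr$, and hence $|\theta-\mathbf 1|\le C\varepsilon\sqrt M$. At the end of the phase,
$$|v-v_j^*|\le r/100+2\varepsilon b|\theta-\mathbf 1|+C\varepsilon^2r\le r/30.$$

During the gate phase, both factors $\chi$ equal 1 near the iterate. Thus $v$ and $w_{j-1}$ move only through errors. The vector $w_j-k_j$ starts with norm at most $3r$ and is contracted by a factor of at most $e^{-9}$. This proves (11).

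*The final descent.* Stage $N$ ends at a time $t_0\le K/5$. We have $1/2\le|\nabla\xi|\le3/2$ and $\|\nabla^2\xi\|_{\rm op}\le1/(2r)$. By (11), $\xi_{t_0}\ge r/4$.

From then on, the gradient moves $w_N$ by $\varepsilon\lambda_t\nabla\xi$, where $\lambda_t=\Psi'(\xi_t)-\Psi'(\xi_t-R_t)\in[0,1]$. Hence
$$\xi_{t+1}\ge\xi_t+\varepsilon\lambda_t/8-\tfrac32|e_t|,\qquad\lambda_t=1\ \text{ if }1\le\xi_t\le R_t.\tag{12}$$
The clock estimates give $\tau_K\ge K/2-C\varepsilon^3b$ and
$$R_t\ge\min\{\tfrac34(t-t_0),K/3\}-C\varepsilon^2r.$$
Put $t_1=t_0+\lceil r\rceil$ and $\beta_t=r/5+\varepsilon(t-t_1)/16$. Then $\xi_{t_1}\ge\beta_{t_1}$, and $R_t\ge\beta_t$ for $t_1\le t\le K$.

We claim that $\xi_t\ge\beta_t-r/10$ throughout this range. Suppose that $t$ is the first exception, and let $t-h$ be the last earlier time with $\xi\ge\beta$. At the $h-1$ times strictly between them, $\lambda=1$. By (9) and (12),
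$$\xi_t\ge\beta_{t-h}+\varepsilon(h-1)/8-C\varepsilon^3(h+b)\ge\beta_t-r/10,$$
which is a contradiction.

It follows that $\min\{\xi_K,R_K\}\ge\varepsilon K/32$. Since $\Psi(\xi)-\Psi(\xi-R)\ge\min\{\xi-1,R\}$,
$$f(y_K)\le-K/2+C\varepsilon^3K+\varepsilon-\varepsilon^2K/32\le-K/2-\varepsilon^2K/64.\qquad\blacksquare$$

**Lemma A.6** (Queries Fail). *For an algorithm that makes fewer than $NMd'/4$ queries, with probability at least $9/10$ every query has $\xi\le0$.*

*Proof:* Fix the algorithm's random seed, and let $Q\le Kd$ be its number of queries. A query *opens gate $j\le N$* if the first three factors of $F_j^{\rm gate}$ are nonzero there. It *opens gate $N+1$* if $\xi>0$. It *measures stage $j$* if $a_j+P<\tau<a_j+2P$.

*Gates open in order.* For $j\ge2$, the key $k_{j-1}$ appears only in gates $j-1$ and $j$. Up to and including the first query that opens either gate, the algorithm makes the same queries as it would with these two terms deleted. The queries of that modified run are independent of $k_{j-1}$.

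Opening gate $j$ requires $\langle k_{j-1},w_{j-1}\rangle>r|w_{j-1}|/2$. Hence gate $j$ is opened without an earlier opening of gate $j-1$ with probability at most $Qe^{-m/8}$.

*Each gate needs many measurements.* Fix $j\le N$, and condition on all random data except $U_j$. Up to and including its first opening of gate $j$, the algorithm makes the same queries as it would with $F_j^{\rm gate}$ deleted. In that modified run, an answer depends on $U_j$ only if the query measures stage $j$. It then depends on at most one inner product $\langle u_{ji},v\rangle$, which we reveal.

Given these adaptive linear measurements, the $u_{ji}$ are independent Gaussian vectors with covariances $(I-\Pi_i)/d'$. Here $\Pi_i$ projects onto the span of the directions along which $u_{ji}$ was measured. So $v_j^*$ is conditionally Gaussian with covariance
$$\frac{r^2}{Md'}\sum_i(I-\Pi_i).$$
This matrix has norm at most $r^2/d'$. After fewer than $Md'/4$ measurements, its trace is at least $3r^2/4$. For the next query, $|v-v_j^*|$ therefore has conditional mean at least $r/2$. By Gaussian concentration, it is below $r/5$ with probability at most $e^{-cd}$.

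Together, these exceptional events have probability at most $NQ(e^{-m/8}+e^{-cd})\le1/10$, because $d\ge D\ge C\log(Kd)$. Outside them, opening gate $N+1$ requires opening every gate, and hence at least $NMd'/4$ queries. $\blacksquare$

**Proof of the lower bound.** Count the output as one more query. Suppose that an algorithm makes fewer than $NMd'/4$ queries. By (8) and Lemmas A.4–A.6, with probability at least $4/5$ we have both $f\in\mathcal F$ and
$$f(\hat x)\ge V_{\delta,\ell}(f)+\varepsilon^2K/128.$$
So the algorithm fails with probability at least $4/5$ on some fixed $f\in\mathcal F$. Now that $\varepsilon$ is fixed,
$$NMd'\ge c\,\frac{Kd}{\ell_*}\min\{\ell_*,\delta^{-2}\}\ge c\min\Big\{Kd,\frac{KD+d}{\delta^2}\Big\},$$
because $Kd/\ell_*\ge\max\{d,KD/2\}$. $\blacksquare$

### A.3 Proof of Proposition 4.1

Let $m=\lfloor D\rfloor-1$. Define a loss that depends only on $(\tau,v)\in\mathbb R\times\mathbb R^m$:
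$$f=-\tau+\sqrt{1+|v|^2}+\chi_0(|v|)\beta(\tau).$$
Here $\chi_0$ is smooth and nondecreasing, equals 0 on $[0,1]$, and equals 1 on $[2,\infty)$. The function $\beta\ge0$ is smooth, has compact support, and equals $1+\tau+\tau^2/2$ on $[-1,1]$. For this loss, $L$ and $G$ are absolute constants and the Hessian has rank at most $D$. Other values of $L$ and $G$ follow by rescaling.

We have $|\nabla f|\ge1/2$ everywhere. Indeed, $\partial_\tau f=-1$ if $|v|\le1$, and otherwise the radial derivative in $v$ is at least $1/\sqrt2$. Smoothness gives
$$f(y_{t+1})\le f(y_t)-\tfrac\gamma2|\nabla f(y_t)|^2+\tfrac\gamma2|e_t|^2.$$
Every perturbed run has $\sum_t|e_t|^2\le2\delta^2G^2K$. Summing over $t$ proves the bound on $V_{\delta,\ell}$.

Now consider a step of ZO-GD. By (4), except with probability $Ce^{-cn}$, we have $a\ge1/2$ and the clock component of $\hat g-g$ is at most $1/2$ in absolute value. Given $a\ge1/2$, the new $v$ is Gaussian, and at least $m-1$ eigenvalues of its covariance are at least $\gamma^2/(8n)$. Since $n\le cD$, it satisfies $|v|>2$ except with probability $e^{-cm}$.

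With probability at least $2/3$, these properties hold at all $K$ steps. Then $|\tau_1|\le1$, and inductively
$$|\tau_{t+1}|\le(1-\gamma)|\tau_t|+\gamma/2\le1.$$
Therefore $f(x_K)\ge1+\sqrt5>f(0)$. $\blacksquare$
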